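# Rigidity and Non-Uniqueness of Feedback Equilibria in Multi-Agent Relative Investment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacker and Zariphopoulou asked whether the $n$-agent investment game under relative performance has non-constant feedback equilibria. Lu, Hu, Yang and Zhu conjectured that it has none, even in a jump-diffusion market. We study Markov perfect equilibria in bounded, uniformly continuous strategies and show that the answer depends on regularity.

For exponential, power and logarithmic utilities, every equilibrium with $4(n+2)^2$ bounded derivatives in the state (wealth or log-wealth) is constant. No smallness condition is imposed. We assume only that the constant equilibria are nondegenerate, which is automatic without common jumps and otherwise holds for almost every vector of expected returns. If the linearized Nash system is also parabolic, no derivatives are needed.

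In general, continuity is not enough. Take exponential utility and independent stocks, two of which are log-normal with Sharpe ratios within a factor of four of each other. Under an explicit inequality on the preferences we construct a continuum of non-constant continuous equilibria. For two identical agents with independent log-normal stocks and competition weight $\theta$, the equilibrium is unique if $\theta<3-\sqrt5$. If $\theta>3-\sqrt5$, there are non-constant equilibria that both agents strictly prefer.

## 1 Introduction

Fund managers are judged against their rivals, and they can revise their positions as their rivals' wealth moves. The explicit solutions of relative investment games make no use of this possibility: each agent holds a constant amount, or a constant fraction of wealth, in her stock. Lacker and Zariphopoulou [13, end of Section 2.1] left open whether there are other equilibria of the form $\pi_i(t,x_1,\dots,x_n)$. Lu, Hu, Yang and Zhu [15] added idiosyncratic and common jumps and searched among feedback strategies given by smooth neural networks. Their networks converged to constants, and they conjectured that every equilibrium is constant [15, Section 4.3].

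We treat this question in the closed-loop sense, which is that of the HJB system and the algorithm in [15]. The difficulty is that the agents control volatility. Each agent's action depends on the Hessian of her value function and enters the equations of all the others. The resulting Nash system is fully nonlinear, and it need not be parabolic even at the constant equilibrium.

**Related literature.** Portfolio games under relative performance were studied through backward SDEs in [6, 7]. The papers [13, 15] prove uniqueness among constant strategies. The closest uniqueness theorem for a larger class is that of Fu and Zhou [8]. It concerns bounded open-loop equilibria of the Brownian mean field game, where rivals do not react to a deviation. Recent work on jumps and robustness [4, 10, 11] constructs particular equilibria.

When only drifts are controlled and the noise is nondegenerate, the Nash system has a diagonal parabolic principal part [1]. Ill-posedness of Nash systems is known for deterministic games [2]. For ill-posed nonlinear Cauchy problems, smoothness alone does not give uniqueness, by the counterexamples of Métivier [17]. Our uniqueness proof follows the Carleman method for constant leading coefficients [20] and adapts Malgrange's division argument [16].

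Our non-uniqueness proof uses convex integration, which originates with Nash [19] and was applied to parabolic systems in [18]. The closest construction is that of Chen, Vasseur and Yu [3] for continuous solutions of $2\times2$ conservation laws. From it we take the idea of a second-order corrector that moves the remaining error between two families of waves. We need a version for second-order systems, with an explicit condition in place of their smallness condition.

**Our contribution.** The results are as follows.

1. We prove the conjecture for strategies with $4(n+2)^2$ bounded derivatives in the state, whenever the constant equilibria are nondegenerate (Theorem 3.1). This covers all three utilities, with jumps and with degenerate noise, whether or not the Nash system is parabolic. It also explains why approximate equilibria from a bounded family of smooth networks are nearly constant (Corollary 3.4).
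2. If the constant equilibria are also parabolic, we prove the conjecture for all bounded, uniformly continuous strategies (Theorem 4.1).
3. We disprove the conjecture for continuous strategies in an explicit class of markets with exponential utility, which includes log-normal markets of [13] for every $n\ge2$ (Theorem 4.3). The examples come from classical solutions of the Nash system. For two agents with independent log-normal stocks and comparable Sharpe ratios, items 2 and 3 meet at an exact threshold (Corollary 4.5).

Section 2 sets up the game and its Nash system. Sections 3 and 4 treat smooth and continuous equilibria, and Section 5 lists what remains open. The two analytic tools and one computation are proved in the appendices.

## 2 The multi-agent portfolio game

### 2.1 Feedback equilibria

We use the model of [15]. Agent $i\in\{1,\dots,n\}$, with $n\ge2$, trades a bond with zero interest and a stock
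$$dS^i_t=S^i_{t-}\big(\mu_i\,dt+\nu_i\,dW^i_t+\sigma_i\,dB_t+\alpha_i\,dM^i_t+\beta_i\,dM^0_t\big).$$
Here $B,W^1,\dots,W^n$ are Brownian motions and $M^0,\dots,M^n$ are compensated Poisson processes with intensities $\lambda_0,\dots,\lambda_n$, all independent. We assume $\mu_i>0$, $\nu_i,\sigma_i\ge0$ and $\nu_i^2+\sigma_i^2>0$.

For exponential utility, the action $a_i\in O_i=\mathbb R$ is the amount invested and the state $y_i$ is wealth. For power and logarithmic utility, $a_i\in O_i=\{s:1+s\alpha_i>0,\ 1+s\beta_i>0\}$ is the fraction invested and $y_i$ is log-wealth. Put $O=\prod_iO_i$ and $\gamma_{ik}=1_{\{i=k\}}-\theta_i/n$, where $\theta_i\in(0,1)$. The three utilities are
$$U_i(y)=-e^{-\gamma_i\cdot y/\delta_i},\qquad U_i(y)=p_i^{-1}e^{p_i\gamma_i\cdot y},\qquad U_i(y)=\gamma_i\cdot y,$$
with $\delta_i>0$ and $p_i\in(0,1)$.

Let $\Gamma_{kl}=\sigma_k\sigma_l+\nu_k^21_{\{k=l\}}$ and $\Sigma(a)=(\Gamma_{kl}a_ka_l)_{kl}$. Under $a\in O$ the state $Y$ has generator
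$$L^a\varphi=\tfrac12\operatorname{tr}(\Sigma(a)D^2\varphi)+b(a)\cdot D\varphi+\sum_{j=0}^n\lambda_j\big[\varphi(\cdot+h_j(a))-\varphi\big].$$
For exponential utility, $b_k=a_k(\mu_k-\lambda_k\alpha_k-\lambda_0\beta_k)$ and $h_0=(a_k\beta_k)_k$, while for $k\ge1$ the vector $h_k$ has the single entry $a_k\alpha_k$ in position $k$. In the other two cases, subtract $\frac12\Gamma_{kk}a_k^2$ from $b_k$ and replace each entry $s$ of each $h_j$ by $\log(1+s)$.

A *strategy* is a uniformly continuous function $\pi_i:[0,T]\times\mathbb R^n\to O_i$ with values in a compact subset of $O_i$. For each profile $\pi$ and starting point $(t,y)$, the state equation has a weak solution. Fix one and put $J_i(t,y;\pi)=\mathbb E[U_i(Y_T)]$. None of our results depends on this choice.

**Definition 2.1.** A profile $\pi$ is a *(Markov perfect) equilibrium* if
$$J_i(t,y;\pi_i',\pi_{-i})\le J_i(t,y;\pi)$$
for all $i,t,y$ and all strategies $\pi_i'$.

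Let $\omega_i=|U_i|$ for exponential and power utility, and $\omega_i=1$ for logarithmic utility. The function $G_i(a)=L^aU_i/\omega_i$ does not depend on $y$ and is strictly concave in $a_i$. Moreover, $\partial_iG_i$ is a positive constant times $\mu_i-\Phi_i(a)$, where $\Phi$ is smooth and does not involve $\mu$. The constant equilibria form the set
$$\mathcal N=\{a\in O:\partial_iG_i(a)=0\text{ for all }i\}=\Phi^{-1}(\mu).$$
These are the equations of [15, Theorems 2.2, 2.6 and 2.9]. Our nondegeneracy assumption is the following.

**(R)** The matrix $\mathsf J(a)=(\partial_k\partial_iG_i(a))_{ik}$ is invertible at every $a\in\mathcal N$.

**Lemma 2.2.** *For any values of the other parameters, (R) holds for almost every $\mu$. It holds for every $\mu$, and $\mathcal N$ has at most one point, if the utility is logarithmic or if $\beta_1=\dots=\beta_n=0$.*

*Proof.* The first claim is Sard's theorem for $\Phi$. For logarithmic utility, $D\Phi$ is diagonal with positive entries. Now let $\beta=0$. For exponential utility,
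$$\partial_k\Phi_i=\delta_i^{-1}\big(d_i1_{\{i=k\}}-\theta_i\sigma_i\sigma_k/n\big),\qquad d_i\ge\sigma_i^2+(1-\theta_i/n)\nu_i^2. \tag{2.1}$$
This matrix is invertible because $\sum_i\theta_i\sigma_i^2/(nd_i)<1$. For power utility, $\partial_k\Phi_i=d_i1_{\{i=k\}}+p_i\theta_i\sigma_i\sigma_k/n$ with $d_i>0$, which is also invertible. In each case the average of $D\Phi$ along a segment has the same form, so $\Phi$ is injective. ∎

### 2.2 The Nash system

Fix $a^*\in\mathcal N$ and write $\tau=T-t$. Define
$$\mathcal L_i^a\varphi=\omega_i^{-1}L^a(\omega_i\varphi),\qquad c_i=\mathcal L_i^{a^*}1,\qquad g_i=G_i-G_i(a^*).$$
The payoff of the constant profile $a^*$ is $v_i^*=e^{c_i\tau}U_i$, or $v_i^*=U_i+\tau G_i(a^*)$ in the logarithmic case. We write other payoffs as
$$v_i=v_i^*+e^{c_i\tau}\omega_iw_i. \tag{2.2}$$
A direct computation gives
$$(L^a-\partial_\tau)v_i=e^{c_i\tau}\omega_i\big[H_i(a,w_i)-\partial_\tau w_i\big],\qquad H_i(a,\varphi)=g_i(a)+(\mathcal L_i^a-c_i)\varphi. \tag{2.3}$$
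The operator $\mathcal L_i^a$ is $\frac12\operatorname{tr}(\Sigma(a)D^2)$ plus a first-order operator plus multiples of the translations by $h_j(a)$. Its coefficients are smooth in $a$ and independent of $y$. The Nash system is
$$\partial_\tau w_i=H_i(\pi,w_i),\qquad \partial_{a_i}H_i(\pi,w_i)=0,\qquad w|_{\tau=0}=0. \tag{2.4}$$

Let $\mathsf J=\mathsf J(a^*)$ and $\mathsf E=(\partial_kG_i(a^*))_{ik}$. Linearizing (2.4) at $(w,\pi)=(0,a^*)$ and eliminating $\pi$ gives the principal part $\partial_\tau w=A(\partial_y)w$, where
$$A(\xi)=\tfrac12\big(\xi^\top\Sigma(a^*)\xi\big)I-\mathsf E\mathsf J^{-1}\operatorname{diag}\Big(\xi_i\sum_k\Gamma_{ik}a_k^*\xi_k\Big). \tag{2.5}$$
We call $a^*$ *parabolic* if, for every $\xi\ne0$, all eigenvalues of $A(\xi)$ have positive real part.

**Lemma 2.3.** *Assume (R). If $\pi$ is an equilibrium, then $\pi(T,\cdot)\equiv a^*$ for some $a^*\in\mathcal N$.*

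*Proof.* For every profile, Dynkin's formula gives
$$J_i(T-\tau,y;\pi)=U_i(y)+\tau\,\omega_i(y)G_i(\pi(T,y))+o(\tau).$$
Comparison with constant deviations shows that $\pi(T,y)\in\mathcal N$. This set is discrete by (R), and $\pi(T,\cdot)$ is continuous. ∎

A *local deviation* has the form $\pi_i+s\chi$, with $\chi\in C_c^\infty((0,T)\times\mathbb R^n)$ and $|s|$ small. Suppose an equilibrium equals $a^*$ on $[t_0,T]$, with $t_0>0$. Its payoffs at time $t_0$ are positive multiples or translates of the $U_i$. Hence no local deviation is profitable in the game with horizon $t_0$. Taking $t_0$ minimal, we see that each uniqueness theorem below reduces to the following statement, for an arbitrary horizon.

**(∗)** If $\pi(T,\cdot)\equiv a^*$ and no local deviation is profitable, then $\pi=a^*$ for all small $\tau$.

Throughout, $\|\varphi\|_j$ is the largest supremum norm of a $y$-derivative of $\varphi$ of order at most $j$.

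## 3 Smooth equilibria

Put $K=4(n+2)^2$ and $m=2n^2+8n+4$, so that $K\ge2m+5$.

**Theorem 3.1.** *Assume (R), with any of the three utilities. If $\pi$ is an equilibrium, $\pi(t,\cdot)\in C^K$ for all $t$, and $\sup_t\|\pi(t,\cdot)\|_K<\infty$, then $\pi$ is constant.*

The proof uses a Carleman estimate in the supremum norm. It requires no parabolicity, at the price of losing $m$ derivatives. It is proved in Appendix A.

**Proposition 3.2.** *Let $\mathcal A$ act on maps $\varphi:\mathbb R^n\to\mathbb R^n$ as a finite sum of terms $P\,\partial^\alpha\varphi(\cdot+h)$, with constant matrices $P$, constant vectors $h$ and $|\alpha|\le2$. There is $C$ such that, for all $\Lambda\ge1$ and all $u\in C^1([0,1];C_b^{m+2})$ with $u(0)=u(1)=0$,*
$$\sup_\tau e^{-\Lambda\tau}\|u(\tau)\|_0\le C\int_0^1e^{-\Lambda s}\|(\partial_s-\mathcal A)u(s)\|_m\,ds.$$

*Proof of Theorem 3.1.* We prove (∗).

*Step 1: the Nash system holds.* The coefficients of the state equation are bounded and have $K$ bounded derivatives. By the standard theory of dependence on initial data [9, Part II], $Y_T^{t,y}$ is $K-1$ times differentiable in $y$, and its derivatives have moments of all orders, bounded uniformly in $(t,y)$. The increment $Y_T^{t,y}-y$ has uniformly bounded exponential moments. Hence $w$, defined by (2.2) with $v_i=J_i(\cdot\,;\pi)$, is bounded in $C_b^{K-1}$. It solves the Kolmogorov equation $\partial_\tau w_i=H_i(\pi,w_i)$. Thus $\partial_\tau w$ is bounded in $C_b^{K-3}$, and interpolation gives $w\in C^1([0,T];C_b^{K-4})$.

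Suppose that $\partial_{a_i}H_i(\pi,w_i)\ne0$ at an interior point. Choose $\chi\ge0$ supported near that point and positive there, and choose a small $s$ of the same sign as the derivative. The local deviation $\pi_i+s\chi$ does not decrease $H_i$ anywhere, and increases it near the point. By (2.3) and Dynkin's formula, it is strictly profitable from that point. This contradiction proves (2.4).

*Step 2: the nonlinear remainder.* Put $z=\pi-a^*$ and $\mathcal B_i=\partial_{a_i}\mathcal L_i^a|_{a=a^*}$. Taylor's formula in $a$ turns (2.4) into
$$\partial_\tau w_i=(\mathcal L_i^{a^*}-c_i)w_i+(\mathsf Ez)_i+O(|z|^2+|z|\|w\|_2),$$
$$0=(\mathsf Jz)_i+\mathcal B_iw_i+O(|z|^2+|z|\|w\|_2).$$
For small $\tau$, $z$ is uniformly small, so the second line gives $|z|\le C\|w\|_2$. Define
$$\mathcal A=\operatorname{diag}(\mathcal L_i^{a^*}-c_i)-\mathsf E\mathsf J^{-1}\operatorname{diag}(\mathcal B_i),\qquad f=\partial_\tau w-\mathcal Aw.$$
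The operator $\mathcal A$ has the form required in Proposition 3.2. We have $\|f\|_0\le C\|w\|_2^2$, and $f$ is bounded in $C_b^{K-3}$.

Apply the interpolation inequality $\|\varphi\|_j\le C\|\varphi\|_0^{1-j/l}\|\varphi\|_l^{j/l}$ first to $f$ and then to $w$:
$$\|f\|_m\le C\|f\|_0^{\frac{K-3-m}{K-3}}\le C\|w\|_0^{\frac{2(K-3-m)}{K-1}}\le C\|w\|_0. \tag{3.1}$$
The last step uses $K\ge2m+5$ and the boundedness of $w$.

*Step 3: conclusion.* Let $\tau_1$ be small. Take a smooth cutoff $0\le\eta\le1$ that equals $1$ on $[0,\tau_1/2]$ and $0$ on $[\tau_1,1]$. Put $u=\eta w$ and $N_\Lambda=\sup_\tau e^{-\Lambda\tau}\|u(\tau)\|_0$. Since $(\partial_\tau-\mathcal A)u=\eta f+\eta'w$, Proposition 3.2 and (3.1) give
$$N_\Lambda\le C\tau_1N_\Lambda+C'e^{-\Lambda\tau_1/2}.$$
Here $C$ is independent of $\tau_1$ and $\Lambda$, and $C'$ is independent of $\Lambda$. Choose $\tau_1$ with $C\tau_1\le\frac12$ and let $\Lambda\to\infty$. Then $w=0$, and hence $z=0$, for $\tau<\tau_1/2$. ∎

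**Remark 3.3.** The definition in [15] asks for optimality from one initial point only. For smooth profiles with $\Sigma(\pi)$ uniformly positive definite, this suffices in Theorem 3.1. Indeed, the state then visits every open subset of $(0,T)\times\mathbb R^n$ with positive probability, so Step 1 still gives the first-order condition everywhere. Letting $t\to T$ in that condition replaces Lemma 2.3.

**Corollary 3.4.** *Assume (R). Let $\pi^j$ be profiles with values in one compact set $O'\subset O$, with a common modulus of continuity, and with $\sup_{j,t}\|\pi^j(t,\cdot)\|_{K+1}<\infty$. Suppose that under $\pi^j$ no agent $i$ can gain more than $\epsilon_j\omega_i(y)$ from any $(t,y)$, where $\epsilon_j\to0$. Then*
$$\inf_{a\in\mathcal N}\ \sup_{t,y}|\pi^j(t,y)-a|\to0.$$

*Proof.* The hypotheses are invariant under translations in $y$. Any sequence of translates has a subsequence converging locally uniformly to a profile with $K$ bounded derivatives. By stability of Lipschitz SDEs, the limit admits no profitable Lipschitz deviation. Lemma 2.3 and Theorem 3.1 used only such deviations, so the limit is a constant in $\mathcal N\cap O'$.

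It follows that $\sup_{t,y}\operatorname{dist}(\pi^j(t,y),\mathcal N\cap O')\to0$. The set $\mathcal N\cap O'$ is finite and the range of $\pi^j$ is connected, which gives the claim. ∎

The regularity hypotheses hold for tanh networks of fixed architecture with inputs $(t,y)$, bounded weights and outputs in $O'$. The corollary identifies the possible limits of successful training in such a family. It does not assert that training succeeds.

## 4 Continuous equilibria

### 4.1 The parabolic case

**Theorem 4.1.** *Assume (R), with any of the three utilities, and suppose that every $a^*\in\mathcal N$ is parabolic. Then every equilibrium is constant.*

*Proof.* We prove (∗). If $\xi^\top\Sigma(a^*)\xi=0$, then $A(\xi)=0$ by (2.5). Hence $\Sigma(a^*)$ is positive definite.

Fix $p>n+2$. For $\tau_1\le1$, let $\mathcal Y$ be the space with norm $\sup_{y_0}\|\cdot\|_{L^p((0,\tau_1)\times B_1(y_0))}$. Let $\mathcal X$ consist of the functions $u$ that vanish at $\tau=0$ and have $u,\partial_\tau u,Du,D^2u\in\mathcal Y$. We use two classical facts, with constants independent of $\tau_1$.

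- For a homogeneous second-order system with constant coefficients that is parabolic in the above sense, $\partial_\tau-A(\partial_y):\mathcal X\to\mathcal Y$ has a bounded inverse. To see this, split the source over unit cubes. Use the $L^p$ estimate [14, Chapter VII] for nearby cubes and the Gaussian bounds on the fundamental matrix [5] for the others.
- For some $\vartheta>0$, $\sup_\tau\|u(\tau)\|_1\le C\tau_1^\vartheta\|u\|_{\mathcal X}$. This is the parabolic Sobolev embedding [14, Lemma II.3.3].

Put $z=\pi-a^*$ and $\epsilon=\tau_1^\vartheta+\sup_{\tau\le\tau_1}|z|$, which tends to $0$ with $\tau_1$. As a map from $\mathcal X$ to $\mathcal Y$, the operator $T_\pi=\partial_\tau-(\mathcal L_i^\pi-c_i)$ is within $C\epsilon$ of $\partial_\tau-\frac12\operatorname{tr}(\Sigma(a^*)D^2)$. It is therefore invertible for small $\tau_1$.

Put $w_i=T_\pi^{-1}g_i(\pi)$. The Itô–Krylov formula [12, Section 2.10], applied between jumps, shows that (2.2) is the payoff of $\pi$ under every weak solution. The same applies to a local deviation $\pi^s=(\pi_i+s\chi,\pi_{-i})$ supported in this strip. If $w_i^s$ is the corresponding function, then
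$$T_{\pi^s}(w_i^s-w_i)=H_i(\pi^s,w_i)-H_i(\pi,w_i).$$
As $s\to0$, we have $T_{\pi^s}\to T_\pi$ in norm, and the right side divided by $s$ converges in $\mathcal Y$. Thus
$$(w_i^s-w_i)/s\to T_\pi^{-1}\big(\chi\,\partial_{a_i}H_i(\pi,w_i)\big)\quad\text{in }\mathcal X.$$
Since $w_i^s\le w_i$ for both signs of $s$, the limit is zero. Hence (2.4) holds almost everywhere in the strip.

Expand (2.4) as in Section 3, now keeping only the second-order terms. This gives $|z|\le C(|D^2w|+\|w(\tau)\|_1)$, and then
$$|\partial_\tau w-A(\partial_y)w|\le C\big(|z||D^2w|+\|w(\tau)\|_1\big).$$
The two facts yield $\|w\|_{\mathcal X}\le C\epsilon\|w\|_{\mathcal X}$. For small $\tau_1$ we obtain $w=0$ and $z=0$. ∎

**Corollary 4.2.** *Every equilibrium is constant in each of the following cases.*

*(i) The utility is logarithmic and all $\nu_i>0$.*

*(ii) The utility is exponential, there are no jumps, the parameters $(\mu_i,\nu_i,\delta_i,\sigma_i)$ lie in a compact subset of $(0,\infty)^3\times[0,\infty)$, and $n$ exceeds a constant depending only on that set.*

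*Proof.* (i) Here $G_i=\sum_k\gamma_{ik}\phi_k(a_k)$ with $\phi_k'(0)=\mu_k>0$. So $\mathsf E=0$, every $a_k^*\neq0$, and $A(\xi)$ is a positive multiple of $I$.

(ii) The map $\Phi$ is linear. The inverse of (2.1) is a diagonal matrix, with entries bounded above and away from zero, plus a matrix with nonnegative entries of size $O(1/n)$. Thus the $a_k^*$ are bounded above and away from zero. Also $\mathsf E_{ii}=0$ and $\mathsf E_{ik}=O(1/n)$, so $\mathsf E\mathsf J^{-1}$ has entries $O(1/n)$.

Put $\zeta_k=a_k^*\xi_k$. The absolute row sums of the second matrix in (2.5) are at most
$$\frac Cn\,|\zeta|\,|\Gamma\zeta|\le Cn^{-1/2}\,\zeta^\top\Gamma\zeta=Cn^{-1/2}\,\xi^\top\Sigma(a^*)\xi,$$
because $C^{-1}I\le\Gamma\le CnI$. So $a^*$ is parabolic for large $n$. ∎

### 4.2 The non-parabolic case

In this subsection the utility is exponential, the stocks are independent, and the first two have no jumps:
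$$\sigma_i=\beta_i=0\ \text{ for all }i,\qquad \alpha_1=\alpha_2=0. \tag{4.1}$$
Each $\Phi_i$ is then an increasing bijection of $\mathbb R$ in the variable $a_i$. So there is exactly one constant equilibrium $a^*$, and its entries are positive. For $i=1,2$, put $i'=3-i$ and
$$s_i=\frac{\mu_i}{\nu_i},\qquad \kappa_i=\frac{\theta_i\,\delta_{i'}}{(n-\theta_{i'})\,\delta_i},\qquad e_i=\kappa_i(1+\kappa_i).$$

**Theorem 4.3.** *Assume exponential utility, (4.1), $\frac14\le s_1/s_2\le4$ and $e_1e_2>1$. Let $\epsilon>0$ and $0<t_1<t_2<T$. There is a continuum of non-constant equilibria $\pi$ with the following properties.*

*(i) $|\pi-a^*|\le\epsilon$ everywhere, and $\pi=a^*$ for $t\notin(t_1,t_2)$.*

*(ii) The payoffs of agents 1 and 2 are of class $C^{1,2}$, and no agent gains from any bounded predictable deviation.*

*(iii) For each initial wealth vector, the pairs $(J_1,J_2)$ that these equilibria give at time $0$ fill a set with nonempty interior.*

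The product $\kappa_1\kappa_2$ does not depend on the risk tolerances. Hence, for every $n$ and all $\theta_1,\theta_2\in(0,1)$, the inequality $e_1e_2>1$ holds once $\delta_2/\delta_1$ is large enough.

The analytic part of the proof is a statement about systems
$$\partial_\tau w=F(w,Dw,D^2w),\qquad w(\tau,\cdot):\mathbb R^2\to\mathbb R^2. \tag{4.2}$$
Assume that $F(u,q,M)$ is smooth near $0$ and that $F(u,0,0)=0$. Define $A(\xi)r=\partial_MF(0)[r\otimes\xi\otimes\xi]$.

A *mode* consists of a point $\xi$ where $\det A$ vanishes and $\nabla\det A$ does not, together with nonzero vectors $r,\ell$ such that $A(\xi)r=0$ and $\ell^\top A(\xi)=0$. To a mode we attach the vector
$$Q=\tfrac12\,\partial_M^2F(0)\big[r\otimes\xi\otimes\xi,\ r\otimes\xi\otimes\xi\big].$$

**Proposition 4.4.** *Suppose that two modes satisfy*
$$\ell_1\cdot Q_2>0,\qquad \ell_2\cdot Q_1>0,\qquad (\ell_1\cdot Q_1)(\ell_2\cdot Q_2)<(\ell_1\cdot Q_2)(\ell_2\cdot Q_1). \tag{4.3}$$
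*Then there is a nonempty open cone $\mathcal K\subset\{c_1Q_1+c_2Q_2:c_1,c_2>0\}$ with the following property. Given $\epsilon>0$ and $\tau_1<\tau_2$, for every sufficiently small $Z\in\mathcal K$ the system (4.2) has a $C^{1,2}$ solution, periodic in $y$, such that*
$$w=0\ \text{ for }\tau\le\tau_1,\qquad w=Z\ \text{ for }\tau\ge\tau_2,\qquad \sup_\tau\|w(\tau)\|_2\le\epsilon.$$

The proof is in Appendix B.

*Proof of Theorem 4.3.* Let agents $k\ge3$ play $a_k^*$, and look for $w_1,w_2$ depending only on $(\tau,y_1,y_2)$. By (4.1), $\mathcal L_i^a$ is a sum of operators that each involve one coordinate and one action. The other agents therefore drop out of $H_1$ and $H_2$.

*Step 1: reduction to (4.2).* For $i=1,2$, multiply $y_i$ by $(1-\theta_i/n)/\delta_i$ and write $a_i=(1+z_i)a_i^*$. Then $dY^i=(1+z_i)(s_i^2dt+s_idW^i)$, and $U_i$ is proportional to $-e^{-y_i+\kappa_iy_{i'}}$ in these two variables. Consequently
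$$g_i=-\tfrac12s_i^2z_i^2-s_{i'}^2\big(e_iz_{i'}+\tfrac12\kappa_i^2z_{i'}^2\big).$$

The Hamiltonian $H_i$ depends only on $a$ and the jet $(w_i,Dw_i,D^2w_i)$. For small jets it is a strictly concave quadratic in $a_i$. By the implicit function theorem, the two first-order conditions have a smooth solution $\hat a$ near $a^*$, as a function of the jet of $w$. Let $F_i$ be $H_i$ evaluated at $\hat a$. At a jet $(u,0,0)$ we have $H_i=(1-u_i)g_i$, so $\hat a=a^*$ and $F=0$.

*Step 2: the modes.* Put $q_i=s_i^2\xi_i^2$ and normalize $q_1+q_2=1$. At the jet $(0,0,r\otimes\xi\otimes\xi)$,
$$H_i=g_i+\tfrac12r_i\sum_{k=1}^2q_k(1+z_k)^2.$$
The first-order conditions give $z_i=X_i/(1-X_i)$, where $X_i=r_iq_i/s_i^2$. Substituting,
$$F_i=\tfrac12r_iq_i(1+z_i)+\tfrac12r_iq_{i'}(1+z_{i'})^2-s_{i'}^2\big(e_iz_{i'}+\tfrac12\kappa_i^2z_{i'}^2\big). \tag{4.4}$$
The part linear in $r$ is
$$A=\begin{pmatrix}1/2&-e_1q_2\\-e_2q_1&1/2\end{pmatrix},\qquad\text{with eigenvalues }\ \tfrac12\pm\sqrt{e_1e_2q_1q_2}. \tag{4.5}$$
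Since $e_1e_2>1$, the equation $4e_1e_2q_1q_2=1$ has two simple solutions, $q$ and $\bar q=(q_2,q_1)$. They give two modes. Appendix C verifies (4.3) for these modes.

*Step 3: verification for agents 1 and 2.* Take $w$ from Proposition 4.4 with $\tau_1=T-t_2$ and $\tau_2=T-t_1$. Put $(\pi_1,\pi_2)=\hat a(w,Dw,D^2w)$. These functions are continuous and periodic, so they are strategies, and (i) holds if $w$ is small enough.

For every $a_i\in\mathbb R$ we have $H_i((a_i,\pi_{-i}),w_i)\le\partial_\tau w_i$, with equality at $a_i=\pi_i$. By (2.3) and Itô's formula, $v_i$ evaluated along the state is a supermartingale under every bounded predictable action of agent $i$, and a martingale under $\pi_i$. Thus $\pi_i$ is optimal and $v_i$ is its payoff, for every weak solution.

*Step 4: verification for agents $k\ge3$.* Write $U_k=-e^{-\varkappa y_k}\Xi(y_{-k})$ with $\Xi>0$. Under a bounded predictable action $a_s$,
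$$e^{-\varkappa(Y_T^k-y_k)}=D_T\exp\int_t^T\Lambda_k(a_s)\,ds.$$
Here $\Lambda_k$ is minimized at $a_k^*$, and $D$ is a positive martingale of mean one, driven only by $W^k$ and $M^k$.

Under $D_T\,d\mathbb P$, the other noises keep their characteristics. The equation for $Y^{-k}$ does not involve $Y^k$. It has bounded continuous coefficients and uniformly nondegenerate diffusion, so its law is unique [21]. Hence $\mathbb E[D_T\Xi(Y_T^{-k})]$ does not depend on the action, and $a_k^*$ is optimal.

Finally, at time $0$ we have $J_i=v_i^*+e^{c_iT}\omega_iZ_i$ for $i=1,2$, where $Z$ is any small vector of $\mathcal K$. This proves (iii), and shows that the equilibria are distinct and differ from $a^*$. ∎

**Corollary 4.5.** *Assume $n=2$, exponential utility, (4.1) and $\frac14\le s_1/s_2\le4$. If $e_1e_2<1$, then $a^*$ is the only equilibrium. If $e_1e_2>1$, there is a continuum of equilibria.*

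*For two agents with identical parameters, these cases are $\theta<3-\sqrt5$ and $\theta>3-\sqrt5$. In the second case, some non-constant equilibria give both agents strictly more than $a^*$ at time $0$.*

*Proof.* By (4.5), $a^*$ is parabolic exactly when $e_1e_2<1$. Apply Theorems 4.1 and 4.3. For identical agents, $e_1=e_2=2\theta/(2-\theta)^2$, which exceeds $1$ exactly when $\theta>3-\sqrt5$. In that case the matrix $\mathsf B$ in (C.2) has positive entries. So $Q_1$, $Q_2$ and every $Z\in\mathcal K$ have positive entries. ∎

**Remark 4.6.** Parabolicity and condition (4.3) are both open conditions on the parameters. For $n=2$ without jumps, uniqueness and non-uniqueness in Corollary 4.5 therefore persist under sufficiently small common noise $\sigma_1,\sigma_2$.

## 5 Conclusion

Under the nondegeneracy condition (R), the conjecture of [15] holds for sufficiently smooth feedback strategies, and it holds for uniformly continuous ones when the constant equilibria are parabolic. It fails for continuous strategies in the markets of Theorem 4.3. There the Nash system has a continuum of classical solutions but only one smooth equilibrium. By Corollary 3.4, a search within a bounded family of smooth networks cannot find the others.

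Several questions remain. We do not know the critical regularity in the non-parabolic case, and in particular whether Lipschitz equilibria must be constant. We have not treated the borderline $e_1e_2=1$ or the case where (R) fails. The construction in Section 4.2 also requires two stocks without jumps.

## References

[1] A. Bensoussan and J. Frehse, Smooth solutions of systems of quasilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 8 (2002).

[2] A. Bressan and W. Shen, Semi-cooperative strategies for differential games, *Internat. J. Game Theory* 32 (2004).

[3] R. M. Chen, A. F. Vasseur and C. Yu, Nonuniqueness for continuous solutions to 1D hyperbolic systems, arXiv:2407.02927.

[4] K. Du, G. Liang and Z. Wu, Robust Nash equilibria in competitive investment and consumption games with relative performance, arXiv:2611.36589.

[5] S. D. Eidelman, *Parabolic Systems*, North-Holland, 1969.

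[6] G.-E. Espinosa and N. Touzi, Optimal investment under relative performance concerns, *Math. Finance* 25 (2015).

[7] C. Frei and G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, *Math. Financ. Econ.* 4 (2011).

[8] G. Fu and C. Zhou, Mean field portfolio games, *Finance Stoch.* 27 (2023).

[9] I. I. Gihman and A. V. Skorohod, *Stochastic Differential Equations*, Springer, 1972.

[10] L. Guo, R. Hu, X. Yang and Y. Zhu, A continuous-time actor-critic framework for jump-diffusion controls with normalizing flows, arXiv:2604.05398.

[11] Y. Jiang, F. Li, Y. Wei and Z. Zheng, Mean field and N-agent games for optimal relative consumption-investment with jump risk and common noise, arXiv:2607.20845.

[12] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[13] D. Lacker and T. Zariphopoulou, Mean field and n-agent games for optimal investment under relative performance criteria, *Math. Finance* 29 (2019).

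[14] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

[15] L. Lu, R. Hu, X. Yang and Y. Zhu, Multi-agent relative investment games in a jump diffusion market with deep reinforcement learning algorithm, arXiv:2404.11967.

[16] B. Malgrange, Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution, *Ann. Inst. Fourier* 6 (1956).

[17] G. Métivier, Counterexamples to Holmgren's uniqueness for analytic non linear Cauchy problems, *Invent. Math.* 112 (1993).

[18] S. Müller, M. O. Rieger and V. Šverák, Parabolic systems with nowhere smooth solutions, *Arch. Ration. Mech. Anal.* 177 (2005).

[19] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* 60 (1954).

[20] L. Nirenberg, Uniqueness in Cauchy problems for differential equations with constant leading coefficients, *Comm. Pure Appl. Math.* 10 (1957).

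[21] D. W. Stroock, Diffusion processes associated with Lévy generators, *Z. Wahrsch. Verw. Gebiete* 32 (1975).

## Appendix A. Proof of Proposition 3.2

After mollifying in $y$, we may assume that all $y$-derivatives of $u$ and $\partial_\tau u$ are bounded. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Fourier symbol $\mathsf a(\xi)$ of $\mathcal A$ and each of its derivatives are $O(\langle\xi\rangle^2)$.

*Step 1: multipliers.* Let $M\in C^{n+1}(\mathbb R^n)$ have derivatives of order at most $n+1$ bounded by $C_0\langle\xi\rangle^d$, and let $2l\ge d+n+1$. Then $M\langle\xi\rangle^{-2l}$ is the Fourier transform of a kernel bounded by $CC_0\langle y\rangle^{-n-1}$. Convolving this kernel with $(1-\Delta)^l\varphi$ defines $M(D)\varphi$ for $\varphi\in C_b^\infty$, and
$$\|M(D)\varphi\|_0\le CC_0\|\varphi\|_{2l}. \tag{A.1}$$
Products of such multipliers correspond to compositions, and $\mathsf a(D)=\mathcal A$.

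*Step 2: a resolvent bound.* Put $f=(\partial_\tau-\mathcal A)u$. The transforms $\hat u(\zeta)=\int_0^1e^{-\zeta\tau}u\,d\tau$ and $\hat f(\zeta)$ are entire, and $(\zeta-\mathcal A)\hat u=\hat f$. We claim that, uniformly for $|\zeta|\ge1$,
$$\|\hat u(\zeta)\|_0\le C\sup_{|\zeta'-\zeta|\le1}\|\hat f(\zeta')\|_{m-4}. \tag{A.2}$$

Choose $c>0$ with $|\mathsf a|\le\langle\xi\rangle^2/(4c)$. Let $\chi(\xi)=\chi_0(\langle\xi\rangle^2/(c|\zeta|))$, where $\chi_0$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. On the support of $\chi$ we have $|\mathsf a|\le|\zeta|/2$. Therefore $\chi(\zeta-\mathsf a)^{-1}$ and its derivatives are bounded uniformly in $\zeta$. By (A.1), $\chi(D)\hat u(\zeta)$ satisfies the bound (A.2).

For the remaining frequencies, define
$$P(z,\xi)=\det(\zeta+z-\mathsf a(\xi)),\qquad \tilde P(z,\xi)=z^n\,\overline{P(1/\bar z,\xi)}.$$
Since $P$ is monic of degree $n$ in $z$, $\tilde P$ is a polynomial in $z$ with $\tilde P(0,\xi)=1$. On $|z|=1$ we have $\tilde P=z^n\bar P$, and hence
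$$(1-\chi)\tilde P^{\,n+3}I=M_z\,(\zeta+z-\mathsf a),\qquad M_z=(1-\chi)\,z^{n(n+3)}\,\frac{\bar P^{\,n+3}}{P}\,\operatorname{adj}(\zeta+z-\mathsf a).$$
The function $P\mapsto\bar P^{\,n+3}/P$, extended by $0$ at the origin, is homogeneous of degree $n+2$. It is therefore of class $C^{n+1}$ on $\mathbb C$.

On the support of $1-\chi$ we have $|\zeta|\le\langle\xi\rangle^2/c$. There $P$ and its $\xi$-derivatives are $O(\langle\xi\rangle^{2n})$, uniformly in $\zeta$ and $|z|=1$. So $M_z$ satisfies the hypothesis of Step 1 with $d=2n(n+2)+2n-2$. We may take $2l=2n^2+8n=m-4$.

Apply the mean value property to the entire function $z\mapsto[(1-\chi)\tilde P(z,\cdot)^{n+3}](D)\,\hat u(\zeta+z)$. It gives
$$(1-\chi)(D)\,\hat u(\zeta)=\frac1{2\pi}\int_0^{2\pi}M_{e^{is}}(D)\,\hat f(\zeta+e^{is})\,ds.$$
Together with (A.1), this proves (A.2).

*Step 3: inversion.* Let $I_\Lambda=\int_0^1e^{-\Lambda s}\|f(s)\|_m\,ds$. Applying (A.2) to the $y$-derivatives of $u$ gives $\|\hat u(\zeta)\|_4\le CI_\Lambda$ on the line $\operatorname{Re}\zeta=\Lambda$. On that line,
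$$\hat u-\hat f/\zeta=\zeta^{-2}\big(\mathcal A\hat f+\mathcal A^2\hat u\big)$$
has supremum norm at most $CI_\Lambda|\zeta|^{-2}$.

The left side is the Laplace transform of $u(\tau)-\int_0^\tau f$, with $u$ and $f$ extended by zero for $\tau>1$. Fourier inversion along the line gives
$$e^{-\Lambda\tau}\Big\|u(\tau)-\int_0^\tau f\Big\|_0\le CI_\Lambda.$$
Since also $e^{-\Lambda\tau}\int_0^\tau\|f\|_0\le I_\Lambda$, the proposition follows. ∎

## Appendix B. Proof of Proposition 4.4

The notation of this appendix is local. Write $\mathsf jw=(w,Dw,D^2w)$, and call $R[w]=\partial_\tau w-F(\mathsf jw)$ the *defect*. Put $\Omega=(\tau_1,\tau_2)\times\mathbb T^2$ and $j'=3-j$. We may assume that $\epsilon$ is small. All constants are independent of $\epsilon$.

*Step 1: two rays.* Scale the $\ell_j$ so that $\ell_j\cdot Q_{j'}=1$, and put $m_j=\ell_j\cdot Q_j$. Then $m_1m_2<1$. In the coordinates $(\ell_1\cdot R,\ell_2\cdot R)$ we have $Q_1=(m_1,1)$ and $Q_2=(1,m_2)$.

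Choose $x_j>\max(m_j,0)$ with $x_1x_2<1$, and let $Z_1=(x_1,1)$ and $Z_2=(1,x_2)$. Then
$$Z_j=c_jQ_j+d_jZ_{j'},\qquad c_j=\frac{1-x_1x_2}{1-m_jx_{j'}}>0,\qquad d_j=\frac{x_j-m_j}{1-m_jx_{j'}}>0.$$
Also $x_j=d_j+m_jc_j$ and $d_jx_{j'}=1-c_j<1$. We can arrange that
$$\max(x_1,d_1)\max(x_2,d_2)<1. \tag{B.1}$$
Indeed, if some $m_j\ge0$, then $d_j\le x_j$, and (B.1) follows from $x_jx_{j'}<1$ and $x_jd_{j'}<1$. If both $m_j$ are negative, take $x_1,x_2$ small, so that $d_j$ is close to $|m_j|$.

Fix a small $\eta>0$. Call a vector $R$ *$j$-adapted with size $\rho>0$* if
$$R=cQ_j+dZ_{j'},\qquad |c-c_j\rho|+|d-d_j\rho|<\eta\rho.$$
For such $R$ and for $h\in[0,1+\eta]$, put $\rho'=d+(1-h)m_jc$. Then $\rho'/\rho=hd_j+(1-h)x_j+O(\eta)$. By (B.1), for small $\eta$ we have $c>0$ and
$$\vartheta_0\,\rho\le\rho'\le\vartheta_j\,\rho,\qquad\text{with constants }\vartheta_0>0,\quad\vartheta_1\vartheta_2<1. \tag{B.2}$$

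Let $\mathcal K$ be the open cone of $1$-adapted vectors. Since $(1-d_1d_2)Z_1=c_1Q_1+d_1c_2Q_2$, it lies in the cone stated in the proposition when $\eta$ is small.

*Step 2: one wave.* Let $w\in C^\infty(\Omega)$ satisfy $|\mathsf jw|\le\epsilon$. Let $a\in C_c^\infty(\Omega)$ satisfy $|a|\le\epsilon$, with spatial support in a small square. Given $j$ and $\delta>0$, we construct a smooth $\varphi$ supported in $\operatorname{supp}a$ and a smooth $h$ with values in $[0,1+\eta]$ such that
$$|\varphi|+|D\varphi|+|\partial_\tau\varphi|\le\delta,\qquad |D^2\varphi|\le C|a|+\delta, \tag{B.3}$$
$$\big|R[w+\varphi]-R[w]+a^2\big(Q_j+(h-1)m_jZ_{j'}\big)\big|\le C\epsilon a^2+\delta. \tag{B.4}$$

Since $\xi_j$ is a simple zero of $\det A$, the matrix $A(\xi_j)$ has rank one. The implicit function theorem gives smooth maps $\xi(\mathsf z)$ and $r(\mathsf z)$, defined for small jets $\mathsf z$ and equal to $\xi_j$ and $r_j$ at $0$, such that
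$$\partial_MF(\mathsf z)[r\otimes\xi\otimes\xi]=0.$$
We evaluate them at $\mathsf z=\mathsf jw$. Since $\ell_j\cdot(m_jZ_{j'}-Q_j)=0$, there is also a constant vector $s$ with $A(\xi_j)s=m_jZ_{j'}-Q_j$.

Next we find a phase $\phi$ with $D\phi=\varrho\,\xi$ for some smooth $\varrho>0$. Lift to $\mathbb R^2$ and rotate so that $\xi_j$ points along the first axis. Then $\xi$ is a positive multiple of $(1,-\beta)$, with $\beta$ smooth and bounded. Let $\phi(\tau,y)$ be the value at $y_2=0$ of the solution of $dy_1/dy_2=\beta(\tau,y)$ through $y$. Then $\partial_2\phi=-\beta\,\partial_1\phi$ and $\partial_1\phi>0$, as required.

Choose a smooth periodic function $f$ with mean $0$, mean square $1$ and $f^2\le1+\eta$. A smoothed square wave will do. Let $\Psi_1,\Psi_2$ be periodic with $\Psi_1''=f$ and $\Psi_2''=f^2-1$. Set
$$\varphi=(N\varrho)^{-2}\big[a\,r\,\Psi_1(N\phi)+a^2s\,\Psi_2(N\phi)\big],\qquad h=f(N\phi)^2.$$
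As $N\to\infty$, the functions $\varphi$, $D\varphi$ and $\partial_\tau\varphi$ are $O(1/N)$, while
$$D^2\varphi=\big[a\,f(N\phi)\,r+a^2(h-1)s\big]\otimes\xi\otimes\xi+O(1/N).$$

Expand $F$ at $\mathsf jw$. The term of first order in $a$ vanishes by the choice of $r$ and $\xi$. Freezing the remaining coefficients at the zero jet costs $O(\epsilon a^2)$. Hence
$$F(\mathsf j(w+\varphi))-F(\mathsf jw)=a^2(h-1)A(\xi_j)s+a^2hQ_j+O(\epsilon a^2)+O(1/N).$$
For large $N$ this gives (B.3) and (B.4). Only $N$, and not the constant $C$, depends on higher derivatives of $w$ and $a$.

*Step 3: one stage.* Suppose that $R[w]=cQ_j+dZ_{j'}$ is $j$-adapted on $\Omega$, with a continuous size $0<\rho\le1$. Take a locally finite partition of unity $\sum_{l\ge1}\chi_l^2=1$ on $\Omega$, with small compact supports and bounded overlap. Apply Step 2 successively with
$$a_l=\chi_l\sqrt c,\qquad \delta_l=2^{-l}\epsilon\min_{\operatorname{supp}\chi_l}\rho.$$
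Step 4 checks that all jets and amplitudes stay below $\epsilon$.

The resulting function $\tilde w$ is smooth on $\Omega$. The errors of the $l$-th step vanish outside $\operatorname{supp}\chi_l$. Summing (B.4), with $h=\sum_l\chi_l^2h_l\in[0,1+\eta]$, gives
$$R[\tilde w]=\big(d+(1-h)m_jc\big)Z_{j'}+O(\epsilon\rho)=\rho'Z_{j'}+O(\epsilon\rho).$$
By the lower bound in (B.2), for small $\epsilon$ this defect is $j'$-adapted with size $\rho'\le\vartheta_j\rho$. By (B.3),
$$|\mathsf j(\tilde w-w)|+|\partial_\tau(\tilde w-w)|\le C\sqrt\rho, \tag{B.5}$$
and the same bound holds after any finite number of waves.

*Step 4: iteration.* Choose a smooth $\psi$ that equals $0$ for $\tau\le\tau_1$, equals $1$ for $\tau\ge\tau_2$, and has $\psi'>0$ in between. Start from $w^0=\psi(\tau)Z$. Since $F(u,0,0)=0$, its defect is $\psi'Z$. This is $1$-adapted on $\Omega$, with a size $\rho_0\le C|Z|\psi'$.

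Apply Step 3 with $j=1,2,1,2,\dots$. The successive sizes satisfy
$$\rho_k\le C(\vartheta_1\vartheta_2)^{k/2}\rho_0.$$
By (B.5) and induction, every jet in the construction is within $C\sqrt{\rho_0}$ of $\mathsf jw^0$, and every amplitude is at most $C\sqrt{\rho_0}$. For small $Z$, all of them stay below $\epsilon$, so the iteration never stops.

The iterates converge uniformly on $\Omega$, together with $\partial_\tau$, $D$ and $D^2$, and their defects tend to zero. The limit $w$ therefore solves (4.2) on $\Omega$. Moreover,
$$|\mathsf j(w-w^0)|+|\partial_\tau(w-w^0)|\le C\sqrt{\psi'},$$
which tends to zero at $\tau_1$ and $\tau_2$. Extending $w$ by $w^0$ outside $\Omega$ gives the required $C^{1,2}$ solution. ∎

## Appendix C. Verification of (4.3)

In this appendix put
$$t_i=s_i^{-2},\qquad \psi_i=\frac{\kappa_i^2}{2e_i}=\frac{\kappa_i}{2(1+\kappa_i)}<\frac12.$$
Let $q$ be either solution of $q_1+q_2=1$, $4e_1e_2q_1q_2=1$, and let $\bar q=(q_2,q_1)$. Right and left null vectors of (4.5) are
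$$r=\big(\sqrt{e_1/q_1},\ \sqrt{e_2/q_2}\big),\qquad \ell(q)=(4e_2q_1,\ 2).$$

The part of (4.4) that is quadratic in $r$ is
$$\tfrac12s_i^2X_i^2+r_iq_{i'}X_{i'}-s_{i'}^2e_i(1+\psi_i)X_{i'}^2.$$
For the null vector we have $r_i=2e_is_{i'}^2X_{i'}$ and $s_i^2X_i^2=t_ie_iq_i$. So the components of $Q(q)$ are
$$Q^i(q)=\tfrac12t_ie_iq_i+t_{i'}e_1e_2\,q_{i'}(2q_{i'}-1-\psi_i). \tag{C.1}$$

*The determinant condition.* Using $4e_1e_2q_{i'}^2=4e_1e_2q_{i'}-q_1-q_2$, we can write $2Q(q)=\mathsf Bq$, where
$$\mathsf B=\begin{pmatrix}t_1e_1-t_2&t_2\big(2e_1e_2(1-\psi_1)-1\big)\\ t_1\big(2e_1e_2(1-\psi_2)-1\big)&t_2e_2-t_1\end{pmatrix}. \tag{C.2}$$
The product of the diagonal entries satisfies
$$t_1t_2(e_1e_2+1)-t_1^2e_1-t_2^2e_2\le t_1t_2\big(\sqrt{e_1e_2}-1\big)^2.$$
The product of the off-diagonal entries exceeds $t_1t_2(e_1e_2-1)^2$. Since $e_1e_2>1$, we get $\det\mathsf B<0$. Hence
$$\det\big(\ell(q),\ell(\bar q)\big)\,\det\big(Q(q),Q(\bar q)\big)=2e_2(q_1-q_2)^2\det\mathsf B<0.$$
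This is the third inequality in (4.3).

*The sign conditions.* From (C.1),
$$2q_1q_2\;\ell(q)\cdot Q(\bar q)=t_1q_2(q_2-\psi_2)+2t_2e_2q_1^2(q_1-\psi_1). \tag{C.3}$$
If $q_1\ge\psi_1$ and $q_2\ge\psi_2$, this is positive, because $\psi_1+\psi_2<1$.

Suppose that $q_2<\psi_2$. Then $q_1>\frac12$ and
$$q_1-\psi_1>\tfrac12-\psi_2=\frac1{2(1+\kappa_2)}.$$
So the second term of (C.3) exceeds $t_2\kappa_2/4$. The first term is at least $-t_1\psi_2^2/4\ge-t_1\kappa_2/64$. The assumption on the Sharpe ratios gives $t_1\le16t_2$, so (C.3) is positive.

The case $q_1<\psi_1$ follows by exchanging the agents, since $\ell(q)$ is a positive multiple of $(2,4e_1q_2)$. As $q$ was either of the two solutions, both sign conditions in (4.3) hold. ∎
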